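# Rounding Solutions of Systems $b' \le Ax \le b$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an integral matrix $A$ *roundable* if, in each system $b'\le Ax\le b$ with integral bounds that has an integral solution, all half-integral solutions can be rounded to integral ones. We prove that $A$ is roundable if and only if, for each connected set of linearly independent rows, the nonzero maximal subdeterminants agree in absolute value and the deletion of some row leaves a totally unimodular matrix. If each row has greatest common divisor 1, this says that these subdeterminants are all $\pm1$ or all $\pm2$. The roundable matrices are also exactly those for which, in the same systems, each linear programming optimum can be rounded to an integral optimum. Under the $\pm1$/$\pm2$ condition, the solution set contains an integral vector as soon as its affine hull does.

*2020 Mathematics Subject Classification:* 90C10, 15B36.

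*Key words and phrases:* rounding, half-integral solution, total unimodularity, persistency.

## 1. Introduction

Our subject is this rounding problem:

*given:* an integral $m\times n$-matrix $A$, vectors $b',b$ with entries in $\mathbb Z\cup\{\pm\infty\}$, and a half-integral solution $x^*$ of

$$b'\le Ax\le b; \tag{1}$$

*find:* a solution of (1) that is a *rounding* of $x^*$, that is, an integral vector $y$ with $\lfloor x^*\rfloor\le y\le\lceil x^*\rceil$.

Obviously (1) must have some integral solution. We call $A$ *roundable* if this is sufficient, for all $b'$, $b$ and $x^*$. Totally unimodular matrices are roundable by Hoffman & Kruskal [1956]. De Pina & Schrijver [1992] proved, by way of shortest paths and 2-satisfiability, that so are the matrices with $\sum_j|a_{ij}|\le2$ for each $i$. We ask what these two classes have in common, and which other matrices are roundable.

Both classes are closed under negating rows, which is why (1) has bounds on both sides. With upper bounds only, any nonnegative matrix would qualify. We do not treat that variant.

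The *support* of a set $R$ of rows is the set of columns in which the submatrix $A_R$ is nonzero. A nonempty set of rows is *connected* if it cannot be split into two nonempty parts with disjoint supports. The answer is that each connected set $R$ of linearly independent rows must satisfy

$$\begin{aligned}&\text{(a) the nonzero maximal subdeterminants of }A_R\text{ have the same absolute value;}\\&\text{(b) }A_R\text{ becomes totally unimodular on deleting some one row.}\end{aligned}\tag{2}$$

A simpler requirement, on the same sets $R$, is that

$$\text{the nonzero maximal subdeterminants of }A_R\text{ are all }\pm1\text{ or all }\pm2.\tag{3}$$

We say that $A$ satisfies (2), or (3), if all these sets do. We prove:

(i) $A$ is roundable if and only if it satisfies (2). Condition (3) implies (2), and the two are equivalent if each nonzero row has greatest common divisor 1.

(ii) If $A$ is roundable and (1) has an integral solution, then each real solution can be rounded to an integral solution, and each linear programming optimum to an integral optimum.

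(iii) If $A$ satisfies (3), then the solution set of (1) contains an integral vector if and only if its affine hull does.

The rounding of optima goes back to Nemhauser & Trotter [1975] and Hochbaum, Megiddo, Naor & Tamir [1993]. Kimura & Nakayama [2022] proved (ii) for $\{0,\pm1\}$-matrices with at most two nonzeros per row, under the name *neighborhood persistency*. They gave examples where it fails with other kinds of rows, and suggested looking for further classes. Statements (i) and (ii) decide the matter for each individual matrix.

For rows of absolute sum at most 2, statement (iii) follows from the criterion of Schrijver [1991] and de Pina & Schrijver [1992]. Veselov & Chirkov [2009] proved a statement of the same kind for matrices of rank $n$ whose $n\times n$ subdeterminants are at most 2 in absolute value. Condition (3) allows arbitrarily large determinants, since it concerns connected sets only.

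Matrices satisfying (2a) are the *totally equimodular* matrices of Chervet, Grappe & Robert [2021]. They need not be roundable, even if all their nonsingular submatrices have half-integral inverses. An example is the matrix of

$$x_1-x_2-x_3=0,\qquad x_1+x_2-x_3\le1,\qquad x_1-x_2+x_3\le1,$$

which has determinant 4. The zero vector is a solution, but the solution $(1,\frac12,\frac12)$ cannot be rounded to one.

We associate with $A$ a family of subspaces, its flats. There are two simple obstructions to rounding, one in a flat of dimension 1 and one in a flat of dimension 2. Their absence gives (2). Conversely, (2) lets us walk from any integral solution towards $x^*$ by $\{0,\pm1\}$-steps without leaving the solution set.

## 2. Flats associated with $A$

We write $a_i$ for row $i$, and $R+i$, $R-i$ for $R\cup\{i\}$, $R\setminus\{i\}$. *Independent* means linearly independent, and *TU* means totally unimodular. The empty set of rows counts as TU. An independent set splits into connected *components* with disjoint supports. For standard facts on polyhedra and lattices we refer to Schrijver [1986].

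Deleting zero rows and negating rows or columns affects neither rounding nor (2) nor (3). The same holds for appending unit rows. Indeed, a rounding of $x^*$ respects all integral bounds on variables that $x^*$ respects. Moreover, removing unit rows from a connected independent set leaves a connected or empty set, and (2) and (3) carry over by expansion along those rows. So in the proofs we assume that *$A$ has no zero row and contains each unit row, up to sign*.

A *flat* is a subspace $V(R):=\{x\in\mathbb R^n: A_Rx=0\}$, where $R$ can be taken independent. A *line* is a flat of dimension 1, and a *plane* is a flat of dimension 2. Each flat $V$ is spanned by the lines in it: choose variables forming a coordinate system on $V$, and set all but one of them to zero.

Define $d_i(V)\ge0$ by $\{a_ix: x\in V\cap\mathbb Z^n\}=d_i(V)\,\mathbb Z$. Thus $d_i:=d_i(\mathbb R^n)$ is the greatest common divisor of row $i$. Call row $i$ *coarse on $V$* if $d_i(V)\ge2$. It is then coarse on each smaller flat on which it does not vanish.

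For independent $R$, let $\Delta(R)$ be the greatest common divisor of the maximal subdeterminants of $A_R$, with $\Delta(\emptyset)=1$. This is the index of $A_R\mathbb Z^n$ in $\mathbb Z^R$. Hence $\Delta$ is multiplicative over sets with disjoint supports, and

$$\Delta(R)=\Delta(R-i)\cdot d_i(V(R-i))\qquad\text{for } i\in R. \tag{4}$$

The two obstructions are the failures of the following conditions.

**(L)** Each line is spanned by a $\{0,\pm1\}$-vector.

**(P)** There is no plane $V$ with two rows $i,k$ coarse on $V$ and a variable $x_j$ such that $a_ix$, $a_kx$, $x_j$ are pairwise independent as functions on $V$.

The first is a known form of total equimodularity (*cf.* Chervet, Grappe & Robert [2021]).

**Proposition 1** *Conditions (2a) and (L) are equivalent. If they hold, then an independent set $R$ is TU if and only if $\Delta(R)=1$.*

**Proof.** If (2a) holds for connected independent sets, it holds for all independent sets, by taking products. A line $V(R)$ with $|R|=n-1$ is spanned by the vector of signed maximal subdeterminants of $A_R$. So (2a) implies (L).

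Conversely, take two column bases of $A_R$ that differ in one column. Setting the variables outside their union to zero cuts a line out of $V(R)$. Up to sign, both determinants are coordinates of one vector on this line, so by (L) they agree in absolute value. Any two bases are linked by such exchanges, and (2a) follows.

Finally, if $\Delta(R)=1$, then all subsets of $R$ have $\Delta=1$ by (4), so $R$ is TU by (2a). The converse is clear. ■

Assume (L), and let $R$ be connected and independent, with support $S$. By adding unit rows with support in $S$ we can make $|R|=|S|$, keeping $R$ connected and independent. This does not change $\Delta(R)$. If $R-r$ was TU it remains so, and if the enlarged set satisfies (2b) then so does the original one. We call a connected independent set with $|R|=|S|$ *square*.

For square $R$, let $B$ be the submatrix with rows $R$ and columns $S$. Let $w_i$ ($i\in R$) be the columns of $B^{-1}$, extended by zeros outside $S$. Then

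$$x=\sum_{i\in R}(a_ix)\,w_i\qquad\text{for each $x$ with support in $S$.}\tag{5}$$

Each subset of the $w_i$ spans a flat. In particular, by (L) and (4),

$$w_i=g_i/h_i,\quad\text{where } g_i\in\{0,\pm1\}^n\text{ and } h_i=a_ig_i=\Delta(R)/\Delta(R-i).$$

Modulo $\mathbb Z^n$, the $w_i$ generate a group $G$ of order $|\det B|=\Delta(R)$, in which $w_i$ has order $h_i$. So Proposition 1 gives

$$R-r\text{ is TU}\iff w_r\text{ generates }G. \tag{6}$$

Under (3) the group $G$ has order at most 2, so some $w_r$ generates it. Therefore (3) implies (2).

## 3. Deriving the determinant condition

For $v\in\mathbb R^n$ put

$$Q(v):=\{x:\ \min(0,\lfloor a_iv\rfloor)\le a_ix\le\max(0,\lceil a_iv\rceil)\ \text{ for all } i\}.$$

This is the smallest solution set of a system (1) containing $0$ and $v$. It is bounded, and it lies in each flat containing $v$.

**Proposition 2** *If $A$ is roundable, then (L) and (P) hold.*

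**Proof.** Let a line be spanned by an integral vector $g$ with relatively prime coordinates. A rounding of $g/2$ in $Q(g/2)$ is an integral multiple $tg$. If $|g_j|\ge2$ for some $j$, then $0<|tg_j|<|g_j|$, which is impossible. This gives (L).

Suppose that $V,i,k,j$ violate (P). By (L) there are integral $p,q\in V$ with $a_ip=0$, $a_kq=0$ and $p_j=q_j=1$. Note that $a_iq\neq0$ and $a_kp\ne0$. The integral vectors of $V$ with $x_j=1$ are the vectors $p+tw$ ($t\in\mathbb Z$), for an integral $w$ that is a positive multiple of $q-p$. As both rows are coarse, we may choose their signs so that $a_iw\ge2$ and $a_kw\le-2$.

Put $v:=p+w/2$. It lies strictly between $p$ and $q$, so $a_iv>0$ and $a_kv>0$. Now

$$a_i(p+tw)\ge a_iv+1\ \text{ if } t\ge1,\qquad a_k(p+tw)\ge a_kv+1\ \text{ if } t\le0 .$$

Hence $Q(v)$ contains no integral vector with $x_j=1$. So it contains no rounding of the half-integral vector $v$, a contradiction. ■

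**Proposition 3** *Conditions (L) and (P) imply (2).*

**Proof.** By Proposition 1 it suffices to prove (2b), and we may take $R$ square. Let $N:=\{i\in R:h_i\ge2\}$. We first show that the $w_i$ with $i\in N$ all have the same support.

Call two elements of $R$ adjacent if the supports of their vectors $w$ intersect. This graph is connected, since otherwise $B^{-1}$, and hence $B$, would split into blocks. Suppose that $i,k\in N$ have vectors with different supports. Choose such a pair, and a path $i=i_0,i_1,\dots,i_t=k$, with $t$ minimal. Then the path has no chords, and $i_1,\dots,i_{t-1}\notin N$.

For $l=1,\dots,t$, choose a coordinate $j_l$ in which both $w_{i_{l-1}}$ and $w_{i_l}$ are nonzero. The other vectors of the path are zero in that coordinate. Let $V$ be the flat consisting of all

$$x=\xi_0w_{i_0}+\dots+\xi_tw_{i_t}\quad\text{with}\quad x_{j_1}=\dots=x_{j_{t-1}}=0 .$$

Here $\xi_l=a_{i_l}x$. The equation $x_{j_l}=0$ makes $\xi_l$ a fixed nonzero multiple of $\xi_{l-1}$. So $V$ is a plane with coordinates $\xi_0,\xi_t$, on which $x_{j_t}=\alpha\xi_0+\beta\xi_t$ with $\alpha\beta\neq0$.

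Let $x\in V$ be integral. The intermediate terms $\xi_lw_{i_l}$ are integral, hence so is $\xi_0w_i+\xi_tw_k$. A coordinate lying in just one of the two supports shows that one of these two terms is integral, and therefore both are. Thus $h_i$ divides $\xi_0$ and $h_k$ divides $\xi_t$. So rows $i$ and $k$ are coarse on $V$, contradicting (P).

Now let $i,k\in N$ be distinct. Since $g_i$ and $g_k$ have the same support, $(g_i+g_k)/2$ is integral. Applying $a_i$ and $a_k$ to it shows that $h_i$ and $h_k$ are even. Being independent, $g_i$ and $g_k$ agree in some coordinate $j$ of their support and are opposite in another, $j'$. For $x=\xi w_i+\eta w_k$ we have

$$x_j=\pm(\xi/h_i+\eta/h_k),\qquad x_{j'}=\pm(\xi/h_i-\eta/h_k).$$

If $x$ is integral, it follows that $h_i/2$ divides $\xi=a_ix$ and $h_k/2$ divides $\eta=a_kx$. So (P), applied to the plane spanned by $w_i$ and $w_k$, gives $\min(h_i,h_k)=2$.

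Choose $r\in R$ with $h_r$ largest. Each $i\in N-r$ has $w_i=g_i/2\equiv g_r/2=(h_r/2)w_r$ modulo $\mathbb Z^n$. Hence $w_r$ generates $G$, and $R-r$ is TU by (6). ■

## 4. Rounding a solution

We begin by determining the subdeterminants that (2) allows. For $\{0,\pm1\}$-matrices, the next proposition and the form of $B^{-1}$ in its proof can also be read off from the decomposition theorems of Chervet, Grappe & Vallée [2025] and Grappe & Vallée [2026].

**Proposition 4** *Let $A$ satisfy (2). If $R$ is connected and independent, $r\in R$, and $R-r$ is TU, then $\Delta(R)\in\{d_r,2d_r\}$.*

**Proof.** We may take $R$ square. By (6), $w_r$ generates $G$, so $h_r=\Delta(R)$.

Let $i\ne r$ have $h_i\ge2$, and write $w_i\equiv\mu w_r$ with $\mu\in\mathbb Z$. Comparing the nonintegral coordinates shows that $g_i$ and $g_r$ have the same support. They agree in one of its coordinates and are opposite in another. So $1/h_i-\mu/h_r$ and $1/h_i+\mu/h_r$ are integers, and $h_i=2$.

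Thus $2w_i$ is integral for all $i\neq r$. By (5), $2(a_rx)w_r$ is integral for each integral $x$ with support in $S$. Hence $h_r$ divides $2d_r$. Also $d_r$ divides $a_rg_r=h_r$. ■

A *representation* of a variable $x_s$ on a flat $V$ is an identity

$$x_s=\sum_{i\in C}\frac{a_ix}{\gamma_i}\qquad(x\in V),\tag{7}$$

where the $\gamma_i$ are nonzero reals and the rows in $C$ are independent as functions on $V$.

**Proposition 5** *Let $A$ satisfy (2). In any representation (7):*

(*i*) *$|\gamma_i|\in\{d_i,2d_i\}$ for each $i\in C$; moreover $|\gamma_i|=1$ if $a_i$ is a unit row up to sign, and $|\gamma_i|\le2$ if $A$ satisfies (3);*

(*ii*) *at most one row in $C$ is coarse on $V$.*

**Proof.** Write $V=V(Z)$ with $Z$ independent. Then $Y:=Z\cup C$ is independent. The $s$th unit vector is a linear combination of the rows in $Y$, with nonzero coefficients on $C$. A component of $Y$ whose support misses $s$ must have all its coefficients zero. So $C$ lies in a single component $R$ of $Y$. Choose $r\in R$ with $R-r$ TU.

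(i) On $V(Y-i)$ we have $a_ix=\gamma_ix_s$, and this function is nonzero. So that flat contains a line on which $x_s\neq0$, and hence a $\{0,\pm1\}$-vector $g$ with $g_s=1$. Thus $\gamma_i=a_ig$, which settles the case of unit rows. Furthermore, by (4) and multiplicativity,

$$|\gamma_i|=d_i(V(Y-i))=\Delta(R)/\Delta(R-i).$$

Under (3) this is at most 2. If $i=r$, it equals $d_i$ or $2d_i$ by Proposition 4. If $i\ne r$, then $d_i=1$ because $R-r$ is TU. In that case $d_r$ divides $\Delta(R-i)$, so the quotient is 1 or 2.

(ii) Suppose that two rows $i,k\in C$ are coarse on $V$. By (4) and multiplicativity,

$$\Delta(R)\ge2\Delta(R-i)\ge4\Delta(R-i-k),$$

and likewise with $i$ and $k$ interchanged. So neither $R-i$ nor $R-k$ is TU, whence $r\in R-i-k$. Then $\Delta(R-i-k)\ge d_r$ and $\Delta(R)\ge4d_r$, contradicting Proposition 4. ■

The next proposition provides one step of the walk towards $x^*$.

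**Proposition 6** *Let $A$ satisfy (2), and let $v\in\mathbb R^n$ have $|v_s|=1$. Then $Q(v)$ contains an integral vector $y$ with $y_s=v_s$.*

**Proof.** Since $Q(-v)=-Q(v)$, we may assume $v_s=1$. Negating rows, we may assume $Av\ge0$. Then $Q(v)=\{x:0\le Ax\le u\}$, where $u:=\lceil Av\rceil$.

Choose $q\in Q(v)$ with $q_s=1$ at which as many rows as possible vanish. Let $V$ be the flat defined by these rows, and let $E$ be the set of the other rows. Then $u_i\ge1$ for $i\in E$. Put $H:=\{x\in V:x_s=1\}$. We have:

$$\text{if } x\in H\text{ and }Ax\le u,\text{ then } a_ix>0\text{ for all } i\in E.\tag{8}$$

Otherwise the segment from $q$ to $x$ would have a first point at which a row in $E$ vanishes, and this point would contradict the choice of $q$.

If $V$ is a line, then $q$ is integral by (L), and we are done. So suppose $\dim V\ge2$. Let $E'\subseteq E$ be the set of rows that are not constant on $H$. It contains a unit row.

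Fix $k\in E'$, and minimize $a_kx$ over the $x\in H$ with $a_ix\le u_i$ for all $i\in E'-k$. The vector $q$ is feasible, and by (8) each feasible $x$ has $a_kx>0$. So the minimum is attained, at $x^0$ say, and is positive. Linear programming duality and Carathéodory's theorem give a set $D\subseteq E'-k$ of rows with $a_ix^0=u_i$, numbers $\lambda_i>0$, and a number $\gamma$ such that

$$a_kx+\sum_{i\in D}\lambda_i\,a_ix=\gamma x_s\qquad(x\in V),$$

where $x_s$ and the rows in $D$ are independent on $V$. The set $D$ is nonempty since $k\in E'$. Substituting $x^0$ gives $\gamma>\sum_{i\in D}\lambda_iu_i>0$.

Dividing by $\gamma$, we obtain a representation of $x_s$ on $V$ with $C=D+k$. Put $\bar a_i:=a_i/d_i$, an integral vector, and $\bar u_i:=u_i/d_i$. By Proposition 5(i), the representation reads

$$x_s=\sum_{i\in D+k}\frac{\bar a_ix}{\epsilon_i}\quad(x\in V),\qquad\text{with }\ \epsilon_i\in\{1,2\}\ \text{ and }\ \sum_{i\in D}\frac{\bar u_i}{\epsilon_i}<1.\tag{9}$$

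Both $D$ and the $\epsilon_i$ depend on $k$.

We claim that $\bar u_k\ge1$ for each $k\in E'$. This is clear if $d_k=1$. If $d_k\ge2$, then row $k$ is coarse on $V$, so by Proposition 5(ii) no row in $D$ is. In particular $d_i=1$ for $i\in D$. Then (9) forces $D=\{i\}$, with $u_i=1$ and $\epsilon_i=2$. If $\epsilon_k=1$, then $a_ix=2(x_s-\bar a_kx)$ would be coarse on $V$. So $\epsilon_k=2$, and $\bar u_k\ge\bar a_kq=2-a_iq\ge1$. This proves the claim.

By the claim, (9) forces for every $k\in E'$ that $D$ consists of a single row $k'\in E'$, with $\epsilon_{k'}=2$. That is,

$$\bar a_{k'}x=2x_s-\frac{2}{\epsilon_k}\,\bar a_kx\qquad(x\in V).\tag{10}$$

Now start with a unit row $k\in E'$. It has $\epsilon_k=1$ by Proposition 5(i), so $\bar a_{k'}x$ is even for all integral $x\in V$. Applying (10) to $k'$ in place of $k$ gives a row $k''$ for which $\bar a_{k''}x$ is even as well. So the representation with $C=\{k',k''\}$ has two coarse rows, contradicting Proposition 5(ii). ■

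We can now put the pieces together. The passage from feasible to optimal roundings is the duality argument of Kimura & Nakayama [2022].

**Theorem 1** *For any integral matrix $A$ the following are equivalent:*

(*i*) *$A$ is roundable;*

(*ii*) *whenever (1) has an integral solution, each real solution has a rounding that satisfies (1);*

(*iii*) *whenever (1) has an integral solution and $x^*$ maximizes a linear function $cx$ over the real solutions, some rounding of $x^*$ is a solution maximizing $cx$ over the integral solutions;*

(*iv*) *$A$ satisfies (2).*

*These conditions are implied by (3). They are equivalent to (3) if each nonzero row of $A$ has greatest common divisor 1.*

**Proof.** Propositions 2 and 3 show that (i) implies (iv).

Assume (iv), and let $x^*$ be a real solution. Choose an integral solution $z$ whose $\ell_1$-distance to the box $[\lfloor x^*\rfloor,\lceil x^*\rceil]$ is least. If $z$ is outside the box, then $\delta:=\|x^*-z\|_\infty\ge1$. Put $v:=(x^*-z)/\delta$, choose $s$ with $|v_s|=1$, and take $y$ from Proposition 6. As $z$ and $z+v$ satisfy (1), so does each vector in $z+Q(v)$, and in particular $z+y$. Each $y_j$ is $0$ or the sign of $x_j^*-z_j$. So no coordinate of $z+y$ is farther from the box than that of $z$, and coordinate $s$ is nearer. This contradiction proves (ii).

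Assume (ii), and write (1) as $Mx\le\beta$, where each row $m_i$ of $M$ is a row of $A$ or its negative. By duality, $c$ is a nonnegative combination of the rows $m_i$ with $m_ix^*=\beta_i$. Let $z$ be any integral solution, and add the constraints $m_ix\ge m_iz$ for these rows. The new system has the form (1), and both $z$ and $x^*$ satisfy it. So some rounding $y$ of $x^*$ satisfies it, and $cy\ge cz$. Since $x^*$ has finitely many roundings, (iii) follows.

Taking $c=0$ in (iii) gives (i). We saw in Section 2 that (3) implies (2). If all $d_i$ equal 1, the converse follows from Proposition 4. ■

A failure of (2) can be certified by listing at most $m+2$ subdeterminants. We do not know whether (2) can be tested in polynomial time.

## 5. Constructing roundable matrices

First let $\sum_j|a_{ij}|\le2$ for each $i$, and view the rows with two nonzeros as edges between columns. A connected independent set consists of a spanning tree of its support and at most one further row $a$. The tree is TU, and on this support its kernel is spanned by a $\pm1$-vector $g$. With the row $a$ the determinant is $\pm ag$. So (3) holds, and Theorem 1 contains the rounding theorem of de Pina & Schrijver.

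The theorem also explains their bound 2. Suppose that a roundable matrix contains twice each unit row. A row with three nonzeros, together with two of these doubled rows, would violate (2b). A row with two nonzeros, together with one doubled row, satisfies (2b) only if both nonzeros are $\pm1$. So each row with more than one nonzero has absolute sum 2.

Without the doubled rows there are further roundable matrices. Any square matrix whose proper submatrices are all TU satisfies (2). An example is the matrix of the four forms $x_1+x_2$, $x_1+x_3$, $x_1+x_4$, $x_1+x_2+x_3+x_4$.

The two known classes can also be combined. Split the variables into blocks $x^1,\dots,x^k$. Impose on each block $x^l$ a system with a TU matrix, and select one row $c_l$ of that matrix. Then impose constraints of absolute row sum at most 2 on the vector $t=(c_1x^1,\dots,c_kx^k)$. If the whole system has an integral solution, any solution can be rounded by first rounding $t$. In each block, total unimodularity then provides a feasible rounding with the prescribed value of $c_lx^l$.

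## 6. Finding an integral solution

For roundable $A$, the problem of Section 1 is solved by at most $2n$ tests of linear feasibility. Add the bounds $\lfloor x^*\rfloor\le x\le\lceil x^*\rceil$, and fix the variables in turn, each at one of its two bounds, keeping the system solvable over the reals. By Theorem 1(ii), no such step destroys integral solvability. So the procedure gets stuck only if (1) has no integral solution.

We now describe when this happens. We assume (3). For roundable $A$ this can be arranged without changing the integral solutions, by dividing each row by $d_i$ and rounding its bounds inwards. The division preserves (2), so Theorem 1 gives (3). The system $1\le3x\le2$ shows that Theorem 2 below needs this normalization.

By (3) and multiplicativity,

$$A_R\mathbb Z^n\supseteq2\mathbb Z^R\qquad\text{for each independent } R.\tag{11}$$

Hence all vertices of solution sets of (1) are half-integral. Also, (3) and (4) give $d_i(V)\le2$ for each row $i$ and each flat $V$.

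**Proposition 7** *Let $A$ satisfy (3), and let $a$ be a row of $A$ or its negative. If $av>1$, then $Q(v)$ contains an integral vector $y$ with $ay\ge1$.*

**Proof.** As before we may assume $Av\ge0$, so that $Q(v)=\{x:0\le Ax\le u\}$ and $a$ is a row of $A$. Choose $q\in Q(v)$ with $aq>1$ at which as many rows as possible vanish. Let $V$ be the flat defined by these rows, let $E$ be the set of the other rows, and put $Q:=Q(v)\cap V$. Then $u_i\ge1$ for $i\in E$, and as in (8),

$$\text{if } x\in V,\ Ax\le u\text{ and } ax>1,\text{ then } a_ix>0\text{ for all } i\in E.\tag{12}$$

Each nonzero $y\in Q$ has $ay>0$, since otherwise $q-ty$ violates (12) for large $t$. So it suffices to find a nonzero integral vector in $Q$. Suppose there is none.

By Theorem 1(ii), no vector in $Q$ has a coordinate of absolute value 1 or more. Since the vertices of $Q$ are half-integral, $Q\subseteq[-\frac12,\frac12]^n$. Let $p$ be a vertex of $Q$ maximizing $ax$. Then $ap>1$, so $a_ip>0$ for all $i\in E$ by (12).

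Let $J$ be the set of indices $j$ for which $x_j$ does not vanish on $V$. The corresponding unit rows belong to $E$. So, after negating columns, $p_j=\frac12$ for all $j\in J$. Thus $p$ maximizes $x_j$ over $Q$, and no lower bound of a row in $E$ is tight at $p$. By duality there is a representation (7) of $x_j$ on $V$ with $C\subseteq E$, all $\gamma_i>0$, and $\sum_{i\in C}u_i/\gamma_i=\frac12$. Proposition 5(i) gives $\gamma_i\le2$. Hence $C$ is a single row, and this row equals $2x_j$ on $V$.

Choose $K\subseteq J$ so that the $x_j$ with $j\in K$ form a coordinate system on $V$, and let $g^j$ ($j\in K$) be the dual basis. Each subset of the $g^j$ spans a flat, and by (L) each $g^j$ is a $\{0,\pm1\}$-vector. On $V$ we have

$$ax=\sum_{j\in K}\alpha_jx_j,\qquad\text{where }\ \alpha_j=ag^j\in\{0,\pm1,\pm2\}\ \text{ and }\ \sum_{j\in K}\alpha_j=2ap>2 .$$

If $\alpha_j$ and $\alpha_k$ are nonzero and $j\ne k$, then $\alpha_kg^j-\alpha_jg^k$ spans a line, so $|\alpha_j|=|\alpha_k|$ by (L). Two cases remain.

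If three coefficients $\alpha_j,\alpha_k,\alpha_l$ are nonzero, take the plane cut out of the span of $g^j,g^k,g^l$ by $ax=0$. On it, the rows equal to $2x_j$ and $2x_k$, with the variable $x_l$, violate (P).

Otherwise exactly two coefficients $\alpha_j,\alpha_k$ are nonzero, and both equal 2. On the plane spanned by $g^j$ and $g^k$, the row $a$ and the row equal to $2x_j$, with the variable $x_k$, violate (P).

Both cases contradict Proposition 2, as $A$ is roundable. ■

**Theorem 2** *Let $A$ satisfy (3), and let (1) have a nonempty solution set $X$. The following are equivalent:*

(*i*) *$X$ contains an integral vector;*

(*ii*) *the affine hull of $X$ contains an integral vector;*

(*iii*) *no set of inequalities of (1), each tight throughout $X$, has a sum with all coefficients even and an odd right-hand side.*

**Proof.** Write (1) as $Mx\le\beta$, as in the proof of Theorem 1. Clearly (i) implies (iii).

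The affine hull of $X$ is $F=\{x:M_Rx=\beta_R\}$, where $R$ is a maximal independent set of inequalities tight throughout $X$. If (iii) holds, then $M_Rx\equiv\beta_R \pmod 2$ is solvable. By (11), $F$ then contains an integral vector. So (iii) implies (ii).

Assume (ii). Let $x^*$ be in the relative interior of $X$, and choose an integral $z\in F$ minimizing $\sum_i\max(0,m_iz-\beta_i)$. Suppose that $z$ violates inequality $k$. That inequality is not tight throughout $X$, so $m_kx^*<\beta_k\le m_kz-1$. For $v:=x^*-z$ this means $-m_kv>1$. Proposition 7 gives an integral $y\in Q(v)$ with $m_ky\le-1$.

If $m_iv=0$ then $m_iy=0$, so $z+y\in F$. If $m_iv<0$ then $m_iy\le0$. If $m_iv>0$ then $m_i(z+y)\le\lceil m_ix^*\rceil\le\beta_i$. So $z+y$ violates no inequality by more than $z$ does, and it violates inequality $k$ by less. This contradicts the choice of $z$. Hence $z\in X$. ■
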